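# A short proof of the convergence of generalized Mann iterates with concentrating matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Pennanen proved that relaxed, inexact mean iterates of firmly quasi-nonexpansive operators with a common fixed point converge weakly in a Hilbert space. Their assumptions are a concentrating averaging matrix, summable errors, relaxations bounded away from 0 and 2, and a demiclosedness condition. Under an additional demicompactness condition, the convergence is strong. We derive this theorem from the definitions by interlacing sequences. The proof needs neither Toeplitz's summability theorem nor a recursion for squared distances, and it does not use the regularity of the matrix, which turns out to be automatic.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, and let $\mathfrak T$ be the class of firmly quasi-nonexpansive operators $T\colon\mathcal H\to\mathcal H$, i.e., those for which

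$$(\forall y\in\mathcal H)(\forall x\in\operatorname{Fix}T)\quad \langle x-Ty\mid y-Ty\rangle\le 0. \tag{1}$$

Projection, subgradient projection, and proximal methods can be written as relaxed iterations of such operators [1, 2]. Building on Mann's idea [7] of applying an operator to a mean of the orbit, Combettes and Pennanen [5] studied the recursion

$$(\forall n\in\mathbb N)\quad x_{n+1}=\overline x_n+\lambda_n\big(T_n\overline x_n+e_n-\overline x_n\big),\qquad \overline x_n=\sum_{j=0}^n\alpha_{n,j}x_j, \tag{2}$$

where $x_0\in\mathcal H$, $T_n\in\mathfrak T$, $0<\lambda_n<2$, and $e_n\in\mathcal H$ is an error term. The weights form a lower triangular matrix $A=[\alpha_{n,j}]$ such that

$$(\forall n\in\mathbb N)\quad \min_{0\le j\le n}\alpha_{n,j}\ge0\quad\text{and}\quad\sum_{j=0}^n\alpha_{n,j}=1. \tag{3}$$

In [5], $A$ is also required to be regular:

$$(\forall j\in\mathbb N)\quad\lim_{n\to+\infty}\alpha_{n,j}=0. \tag{4}$$

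The main result of that paper, [5, Thm. 3.5], is Theorem 3.3 below. Its central step is to show that $T_n\overline x_n-\overline x_n\to0$.

The original proof reaches this point in two rounds. First, a recursive inequality shows that the distances from $x_n$ to a common fixed point converge. Second, the resulting bound on the orbit is used to construct a new error sequence and another recursive inequality, this time for the squared distances. Each round calls on Toeplitz's theorem that regular averaging preserves limits [6, Thm. 3.5.4]. The closest later work is that of Combettes and Glaudin on affine combinations of iterates [3, Thm. 3.1 and Coro. 3.2] and on block updates [4, Lem. 2.2 and Thm. 3.2]. There too, the analysis goes through both recursions and Toeplitz's theorem.

We show that the second round and Toeplitz's theorem can both be removed. The reason is that a solution of the first recursive inequality remains a solution when any of its terms are raised toward their upper bounds. For a concentrating matrix, this forces the two sides of the inequality to share a limit. The distances before and after the error-free step are trapped between these two sides, and so the residual must vanish.

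Section 2 contains this observation, Section 3 the proof of the theorem, and Section 4 two by-products. Throughout, (3) is assumed and (4) is not.

## 2. CONCENTRATING MATRICES AND INTERLACING

We write $\ell^1_+$ for the set of summable sequences in $\mathbb R_+$ and, for a real sequence $(\xi_n)_{n\ge0}$, we put $\overline\xi_n=\sum_{j=0}^n\alpha_{n,j}\xi_j$.

**Definition 2.1** ([5, Def. 2.1]). *The matrix $A$ is* concentrating *if, whenever $(\varepsilon_n)_{n\ge0}\in\ell^1_+$, all solutions $(\xi_n)_{n\ge0}$ in $\mathbb R_+$ of*

$$(\forall n\in\mathbb N)\quad \xi_{n+1}\le\overline\xi_n+\varepsilon_n \tag{5}$$

*are convergent.*

Examples, which include the identity matrix and moving averages with fixed positive weights, are given in [5, Sec. 2] and [4, Sec. 2].

**Lemma 2.2.** *Let $A$ be concentrating, let $(\varepsilon_n)_{n\ge0}\in\ell^1_+$, and let $(\xi_n)_{n\ge0}$ be a solution of* (5) *in $\mathbb R_+$. Then the two sides of* (5) *converge to the same limit.*

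*Proof.* Call a sequence $(\eta_n)_{n\ge0}$ *intermediate* if $\eta_0=\xi_0$ and

$$(\forall n\in\mathbb N)\quad \xi_{n+1}\le\eta_{n+1}\le\overline\xi_n+\varepsilon_n .$$

Such a sequence dominates $(\xi_n)_{n\ge0}$, so $\eta_{n+1}\le\overline\xi_n+\varepsilon_n\le\overline\eta_n+\varepsilon_n$, and it converges by Definition 2.1. The even-indexed terms of one intermediate sequence and the odd-indexed terms of another form a third one. Hence all intermediate sequences have the same limit. It remains to take the smallest and the largest of them. ∎

## 3. CONVERGENCE OF THE MEAN ITERATES

The sets of weak and of strong limits of subsequences of $(y_n)_{n\ge0}$ are written $\mathfrak W(y_n)_{n\ge0}$ and $\mathfrak S(y_n)_{n\ge0}$. We put $S=\bigcap_{n\ge0}\operatorname{Fix}T_n$. The demiclosedness and demicompactness hypotheses of [5] are as follows.

**Condition 3.1.** *If $(y_n)_{n\ge0}$ is bounded in $\mathcal H$ and $T_ny_n-y_n\to0$, then $\mathfrak W(y_n)_{n\ge0}\subset S$.*

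**Condition 3.2.** *If $(y_n)_{n\ge0}$ is bounded in $\mathcal H$ and $T_ny_n-y_n\to0$, then $\mathfrak S(y_n)_{n\ge0}\neq\varnothing$.*

The only outside fact we need is that bounded sequences in $\mathcal H$ have weakly convergent subsequences. It implies that a bounded sequence with at most one weak cluster point converges weakly.

**Theorem 3.3** (Combettes and Pennanen). *In* (2), *let $A$ be concentrating, let $\sum_{n\ge0}\|e_n\|<+\infty$, and let $\delta\le\lambda_n\le2-\delta$ for some $\delta\in\,]0,1[$ and all $n\in\mathbb N$. Assume that $S\ne\varnothing$ and that Condition 3.1 holds. Then:*

(i) *$(x_n)_{n\ge0}$ and $(\overline x_n)_{n\ge0}$ converge weakly to the same point of $S$.*

(ii) *If Condition 3.2 also holds, both sequences converge strongly to that point.*

*Proof.* For $n\in\mathbb N$, put $r_n=T_n\overline x_n-\overline x_n$ and let $z_n=\overline x_n+\lambda_nr_n$ be the error-free update. The numbers $\varepsilon_n=\|x_{n+1}-z_n\|=\lambda_n\|e_n\|$ are summable.

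Fix $x\in S$ and put $\xi_n=\|x_n-x\|$. By (1), $\langle\overline x_n-x\mid r_n\rangle\le-\|r_n\|^2$, so that

$$\begin{aligned}
\|\overline x_n-x\|^2-\|z_n-x\|^2&=-2\lambda_n\langle\overline x_n-x\mid r_n\rangle-\lambda_n^2\|r_n\|^2\\
&\ge\lambda_n(2-\lambda_n)\|r_n\|^2\ \ge\ \delta^2\|r_n\|^2 .
\end{aligned}\tag{6}$$

Thus $\|z_n-x\|\le\|\overline x_n-x\|$, and the triangle inequality and (3) give

$$\xi_{n+1}\ \le\ \|z_n-x\|+\varepsilon_n\ \le\ \|\overline x_n-x\|+\varepsilon_n\ \le\ \overline\xi_n+\varepsilon_n. \tag{7}$$

By Lemma 2.2, the two ends of (7) have the same limit. Since $\varepsilon_n\to0$, we obtain

$$(\forall x\in S)\quad \lim\|x_n-x\|=\lim\|z_n-x\|=\lim\|\overline x_n-x\|<+\infty. \tag{8}$$

As $S\neq\varnothing$, it follows that $(\overline x_n)_{n\ge0}$ is bounded and, by (6), that $r_n\to0$. Condition 3.1 then gives $\mathfrak W(\overline x_n)_{n\ge0}\subset S$.

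(i): Let $u$ and $v$ be in $\mathfrak W(\overline x_n)_{n\ge0}$. The function $f=\|\cdot-u\|^2-\|\cdot-v\|^2$ is affine and continuous, hence weakly continuous, and $(f(\overline x_n))_{n\ge0}$ converges by (8). Therefore $f(u)=f(v)$, i.e., $-\|u-v\|^2=\|u-v\|^2$, and $u=v$. Consequently $\overline x_n\rightharpoonup u$ for some $u\in S$, and $x_{n+1}=\overline x_n+\lambda_n(r_n+e_n)\rightharpoonup u$.

(ii): By Condition 3.2, a subsequence of $(\overline x_n)_{n\ge0}$ converges strongly, necessarily to $u$. For $x=u$, the limits in (8) are therefore zero. ∎

**Remark 3.4.** Several ingredients above come from earlier work. Estimate (6) is [2, Prop. 2.3(ii)]. The chain (7) is essentially [5, Eq. (24)], where it is combined with Toeplitz's theorem to find the limit of $\|\overline x_n-x\|$. The point $z_n$ is also used in [3]. The uniqueness argument in (i) goes back to Opial [8], and interlacing two sequences to compare their limits is a standard device of elementary analysis.

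What is different here is the proof of Lemma 2.2, which replaces the appeal to summability theory, and the use of (7) to find the limit of $\|z_n-x\|$ as well. With that limit in hand, one can pass to the limit directly in (6), which involves neither the errors nor the weights. The second error sequence [5, Eq. (26)] and the averaged inequality for squares [5, Eq. (27)] are then no longer needed.

The proof of Lemma 2.2 depends on the nonnegativity of the weights. This is assumed in [5], but not in the inertial setting of [3], which we do not treat.

## 4. APPLICATIONS

### 4.1. Regularity of concentrating matrices

Property (4) is a standing assumption in [5] and part of the definition of a concentrating array in [4]. Lemma 2.2 shows that it is redundant in both places.

**Corollary 4.1.** *If $A$ satisfies* (3) *and is concentrating, then it satisfies* (4).

*Proof.* Fix $j\in\mathbb N$. Put $\xi_j=1$, $\xi_n=0$ for $n\ne j$, and $\varepsilon_n=\xi_{n+1}$. Then (5) holds and, for $n\ge j$, its left side is $0$ while its right side is $\alpha_{n,j}$. By Lemma 2.2, $\alpha_{n,j}\to0$. ∎

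### 4.2. Averaging after the update

A second scheme considered in [5] is

$$(\forall n\in\mathbb N)\quad y_n=x_n+\lambda_n\big(T_nx_n+e_n-x_n\big),\qquad x_{n+1}=\sum_{j=0}^n\alpha_{n,j}y_j. \tag{9}$$

We reduce it to (2) as in [5, Coro. 3.6]. Because Theorem 3.3 covers the means as well as the iterates, Toeplitz's theorem is not needed here either.

**Corollary 4.2.** *Let $A$, $(T_n)_{n\ge0}$, $(\lambda_n)_{n\ge0}$, and $(e_n)_{n\ge0}$ satisfy the assumptions of Theorem 3.3. Then the sequence $(x_n)_{n\ge0}$ in* (9) *converges weakly to a point of $S$, and strongly if Condition 3.2 holds.*

*Proof.* We have $x_{n+1}=\overline y_n$, so $(y_n)_{n\ge0}$ obeys (2) with the shifted data $(T_{n+1},\lambda_{n+1},e_{n+1})_{n\ge0}$. Suppose that $(w_n)_{n\ge0}$ is bounded and $T_{n+1}w_n-w_n\to0$. Applied to $(w_0,w_0,w_1,w_2,\ldots)$, Condition 3.1 gives $\mathfrak W(w_n)_{n\ge0}\subset S$, and Condition 3.2, when assumed, gives $\mathfrak S(w_n)_{n\ge0}\ne\varnothing$. Taking constant sequences shows in particular that $\bigcap_{n\ge1}\operatorname{Fix}T_n=S$. Theorem 3.3 therefore applies to the shifted data, with the same set $S$, and yields the asserted convergence of $\overline y_n=x_{n+1}$. ∎
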